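# Subgame-Perfect Sunspot Equilibrium in Multiplayer Absorbing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider absorbing games with finitely many players and actions, in which past actions are observed and a public random signal is drawn before each stage. We prove that for every $\varepsilon>0$ there is a strategy profile that induces a uniform $\varepsilon$-equilibrium in every subgame, where the required horizon may depend on the subgame. No condition is placed on the payoffs or on the set of absorbing action profiles. This extends the results of Munk and Solan (2020). By an example of Cardozo (2026b), the statement is false without the public signal.

## 1. Introduction

Stochastic games go back to Shapley (1953). Absorbing games, in which the state changes at most once, were introduced by Kohlberg (1974). Uniform $\varepsilon$-equilibria were shown to exist in zero-sum stochastic games by Mertens and Neyman (1981), in two-player absorbing games by Vrieze and Thuijsman (1989), in two-player stochastic games by Vieille (2000), and in three-player absorbing games by Solan (1999).

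For more players, the first general results relied on a device that sends private messages (Solan and Vieille, 2002; Solan and Vohra, 2002). When the device sends only public messages, the equilibrium is called a *sunspot* equilibrium. Solan and Solan (2020, 2018) obtained sunspot $\varepsilon$-equilibria in quitting games and in positive recursive general quitting games. Munk and Solan (2020) obtained them in positive recursive games that are spotted or are two-dimension quitting absorbing games.

More recently the device was removed. Solan and Vieille (2025) treated positive recursive absorbing games with a non-rectangular absorption structure, and Cardozo (2026a) proved that every absorbing game has a uniform equilibrium payoff. Yin (2026) proved that $\varepsilon$-equilibria exist in stochastic games with bounded Borel payoffs, and cites a preprint of Schiffner (2026) on uniform equilibrium in finite stochastic games.

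These theorems concern the incentives at the beginning of the game. A deviator is typically held to his min-max value, and the punishers may lose heavily by doing so. Less is known when incentives are required in later subgames. Lehrer and Sorin (1998) studied the subgames that are reached with positive probability. Moustakas (2026) studies subgame perfection in positive recursive games. (We know this preprint and Schiffner's only through Yin's references.) Cardozo (2026b) proved that subgame-perfect $\varepsilon$-equilibria exist in quitting games that have at most four players or satisfy certain payoff conditions. He also constructed a five-player quitting game that has none when $\varepsilon$ is small.

We show that a public signal restores existence in all absorbing games: *every absorbing game with finitely many players and actions has a subgame-perfect uniform sunspot $\varepsilon$-equilibrium.* Compared with Munk and Solan (2020), the absorption structure is arbitrary, the payoffs are arbitrary, and the punishments are credible. Unlike Cardozo (2026a), we use a public signal, and his five-player example shows that this cannot be avoided. The result extends to finite stochastic games in which the play never returns to a state that it has left.

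The proof replaces the min-max value by a *local min-max value*. This is the level to which the opponents can hold a player while changing their mixed actions only slightly. Such punishments can be made almost costless for everyone else. The main difficulty is to find a course of play that keeps all players above their local min-max values, which depend discontinuously on the mixed actions being played.

Section 2 contains the model and the results. Section 3 introduces local min-max values and exits. Section 4 divides absorbing games into three classes, and Section 5 constructs the equilibrium. Section 6 treats games with several states, and Section 7 concludes.

## 2. Model and Main Results

### 2.1 Absorbing Games

**Definition 2.1.** An *absorbing game* $\Gamma=(I,(A_i)_{i\in I},p,g,r)$ consists of

- a set of players $I=\{1,\dots,n\}$;
- non-empty finite action sets $A_i$, with $A=\prod_i A_i$;
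- an absorption probability $p:A\to[0,1]$;
- a stage payoff $g:A\to[0,1]^I$ and an absorbing payoff $r:A\to[0,1]^I$.

As long as the game is not absorbed, the players simultaneously choose an action profile $a$, observe it, and receive $g(a)$. With probability $p(a)$ the game is then absorbed, and the payoff in all later stages is $r(a)$. The range $[0,1]$ is a normalization. The model of Munk and Solan (2020) is the case $g=r$. By adding a player with one action, we may assume that $n\ge2$.

Let $X=\prod_i\Delta(A_i)$. We extend $p$ and $g$ multilinearly to $X$, and call $y\in X$ *absorbing* if $p(y)>0$. For $c\in\mathbb R$ put
$$h_i(y,c)=\sum_{a\in A}y(a)p(a)\bigl(r_i(a)-c\bigr).$$
For absorbing $y$, let $r(y)=\sum_a y(a)p(a)r(a)/p(y)$, so that $h_i(y,c)=p(y)(r_i(y)-c)$. Inequalities between vectors are coordinatewise, and a scalar that is added to a vector is added to each coordinate.

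### 2.2 Strategies and Payoffs

Before each stage the players observe a signal that is uniformly distributed on $[0,1]$ and independent of the past. A *history* lists the signals, actions and states before some stage, with or without the signal of that stage. A *strategy* of player $i$ is a measurable map that assigns an element of $\Delta(A_i)$ to each history that includes the current signal.

Every history $H$ defines a subgame. Let $\bar f_i^{\,T}$ be the average payoff of player $i$ in the first $T$ stages of this subgame. For a strategy profile $\sigma$, put $\gamma_i^T(\sigma\mid H)=\mathbb E_\sigma[\bar f_i^{\,T}\mid H]$.

### 2.3 Subgame-Perfect Sunspot Equilibrium

**Definition 2.2.** A profile $\sigma$ is a *subgame-perfect uniform sunspot $\varepsilon$-equilibrium* if the following hold for every player $i$ and every history $H$, whether or not $H$ can occur under $\sigma$.

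- **(E1)** Under $\sigma$, the average $\bar f_i^{\,T}$ converges almost surely. Denote the expectation of the limit by $\gamma_i(\sigma\mid H)$.
- **(E2)** There is $T_0$ such that $\gamma_i^T(\tau_i,\sigma_{-i}\mid H)\le\gamma_i(\sigma\mid H)+\varepsilon$ for all $T\ge T_0$ and all strategies $\tau_i$.
- **(E3)** $\mathbb E_{\tau_i,\sigma_{-i}}[\limsup_T\bar f_i^{\,T}\mid H]\le\gamma_i(\sigma\mid H)+\varepsilon$ for all strategies $\tau_i$.

By (E1) and (E2), in each subgame $\sigma$ is a $T$-stage $2\varepsilon$-equilibrium for all large $T$. The $\lambda$-discounted payoff is the average of the $T$-stage payoffs with weights $\lambda^2T(1-\lambda)^{T-1}$. Hence $\sigma$ is also a $\lambda$-discounted $3\varepsilon$-equilibrium of the subgame for all small $\lambda$. Thus in every subgame $\sigma$ induces a uniform sunspot $3\varepsilon$-equilibrium in the sense of Munk and Solan (2020).

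### 2.4 Main Results

**Theorem 2.3.** *For every $\varepsilon>0$, every absorbing game admits a subgame-perfect uniform sunspot $\varepsilon$-equilibrium. The threshold $T_0$ in (E2) can be chosen to depend on $H$ only through its length.*

Definition 2.2 applies unchanged to stochastic games in which states and actions are observed. Call such a game *acyclic* if its states can be numbered so that the number of the state never decreases along the play.

**Corollary 2.4.** *For every $\varepsilon>0$, every acyclic stochastic game with finitely many players, states and actions admits a subgame-perfect uniform sunspot $\varepsilon$-equilibrium.*

## 3. Threats and Exits

### 3.1 The Local Min-Max Value

**Definition 3.1.** Let $\lambda>0$ and $c\in\mathbb R$. A mixed action profile $y_{-i}$ is a *$(\lambda,c)$-threat* against player $i$ if
$$\lambda\bigl(g_i(a_i,y_{-i})-c\bigr)+h_i(a_i,y_{-i},c)\le0\qquad\text{for all }a_i\in A_i. \tag{1}$$
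The *local min-max value* $\mu_i(x)$ at $x\in X$ is the infimum of the numbers $c$ for which there are $(\lambda^k,c)$-threats $y^k_{-i}$ with $\lambda^k\to0$ and $y^k_{-i}\to x_{-i}$.

The left-hand side of (1) decreases in $c$. It is non-positive for $c=1$ and positive for $c<0$. Hence $\mu(x)\in[0,1]^I$.

**Lemma 3.2.** *Let $x\in X$ and $i\in I$.*

*(a) If $p(a_i,x_{-i})>0$, then $r_i(a_i,x_{-i})\le\mu_i(x)$.*

*(b) If $c>\mu_i(x)$, then each neighborhood of $x_{-i}$ contains a $(\lambda,c)$-threat for every sufficiently small $\lambda>0$.*

**Proof.** Part (a) follows by taking limits in (1). For (b), assume that the neighborhood is a ball. By the Tarski–Seidenberg theorem, the set of $\lambda>0$ for which the ball contains a $(\lambda,c)$-threat is semi-algebraic. It is therefore a finite union of points and intervals. It accumulates at $0$, so it contains an interval $(0,\bar\lambda)$. ∎

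### 3.2 Exits

The following notion, and the lemma after it, are standard; see Solan (1999).

**Definition 3.3.** Let $x$ be non-absorbing. An *exit* at $x$ is a pair $(J,b_J)$, with $J\subseteq I$ and $b_J\in\prod_{j\in J}A_j$, such that $p(b_J,x_{-J})>0$ and $p(b_{J'},x_{-J'})=0$ for every $J'\subsetneq J$. Its *payoff* is $r(b_J,x_{-J})$. If $J=\{j\}$, the exit is *unilateral*, it is written $(j,b_j)$, and $j$ is its *controller*.

By minimality, $b_j\notin\operatorname{supp}x_j$ for all $j\in J$.

**Lemma 3.4.** *Let $x$ be non-absorbing, and let $y^k\to x$ be absorbing profiles with $r(y^k)\to R$. Then $R$ is a convex combination of payoffs of exits at $x$, in which every unilateral exit $(j,b_j)$ with $y^k_j(b_j)/p(y^k)\to0$ has weight zero.*

**Proof.** Group the action profiles $a$ according to the set $D=\{j:a_j\notin\operatorname{supp}x_j\}$ and the actions $b_D=a_D$. The contribution of a group to $p(y^k)$ is zero if $p(b_D,x_{-D})=0$. Otherwise it equals
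$$(1+o(1))\,p(b_D,x_{-D})\prod_{j\in D}y^k_j(b_j).$$
In the latter case $(D,b_D)$ contains an exit. If the inclusion is strict, the contribution of the group is negligible relative to that of the exit, because the extra factors tend to $0$.

Conditional on absorption in the group of an exit, the expected absorbing payoff tends to the payoff of that exit. Pass to a subsequence along which the shares of all groups in $p(y^k)$ converge. The share of $(j,b_j)$ is at most $y_j^k(b_j)/p(y^k)$, and the result follows. ∎

## 4. Three Classes of Absorbing Games

Fix $\varepsilon\in(0,\frac13]$.

**Definition 4.1.** A pair $(w,R)\in[0,1]^I\times[0,1]^I$ is *admissible* if there are a non-absorbing $x$ and an exit $(J,b_J)$ at $x$ such that

- $\mu(x)\le w$;
- $R=r(b_J,x_{-J})$;
- $R_j=w_j$ if $J=\{j\}$.

Let $E$ be the set of admissible pairs and $\overline E$ its closure. For $z=(w,R)$ put $v(z)=(1-\varepsilon)w+\varepsilon R$. A non-empty set $Z\subseteq\overline E$ is *self-generating* if $w\in\operatorname{conv}v(Z)$ for every $(w,R)\in Z$.

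Here $v(z)$ is the payoff when the exit is used with probability $\varepsilon$ and the continuation payoff is $w$. Self-generation, in the spirit of Abreu, Pearce and Stacchetti (1990), means that $w$ can be delivered by a public lottery over further steps of this kind.

**Theorem 4.2.** *Every absorbing game satisfies at least one of the following conditions.*

- **(N)** *There is a non-absorbing $x$ with $g(x)\ge\mu(x)$.*
- **(A)** *There is an absorbing $x$ with $r(x)\ge\mu(x)$.*
- **(S)** *There is a self-generating set.*

### 4.1 A Convex Potential

The next lemma is an instance of the duality between convex functions and martingales (cf. Strassen, 1965). Potential functions on continuation payoffs, not necessarily convex, are used by Cardozo (2026a, 2026b), who credits Otte for the method in quitting games.

**Lemma 4.3.** *If (S) fails, there is a continuous convex function $V:[0,1]^I\to\mathbb R$ such that*
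$$V\bigl((1-\varepsilon)w+\varepsilon R\bigr)<V(w) \tag{2}$$
*whenever $R$ is a convex combination of vectors $R'$ with $(w,R')\in E$.*

**Proof.** By convexity, it is enough to obtain (2) for $(w,R)\in\overline E$. We may assume that $\overline E\neq\emptyset$.

As $V$ ranges over the continuous convex functions, the functions $z=(w,R)\mapsto V(v(z))-V(w)$ form a convex cone in $C(\overline E)$. Suppose that this cone misses the open convex cone of strictly negative functions. By the Hahn–Banach and Riesz theorems, there is a probability measure $\nu$ on $\overline E$ such that
$$\int\bigl(V(v(z))-V(w)\bigr)\,d\nu\ge0$$
for all such $V$.

Let $Z$ be the support of $\nu$, and let $V$ be the distance to the compact convex set $\operatorname{conv}v(Z)$. Then $\int V(w)\,d\nu\le0$, so $V(w)=0$ throughout $Z$. Thus $Z$ is self-generating, a contradiction. ∎

### 4.2 Proof of Theorem 4.2

Assume that (S) fails, and let $V$ be given by Lemma 4.3. For $c\in[0,1]^I$, let $B(c)=\{u\in[0,1]^I:u\ge c\}$.

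**Step 1: Auxiliary matrix games.**

Fix $s\in(0,1)$. Given $(y,c,q)\in X\times[0,1]^I\times[0,1]^I$, put
$$w=\frac{s\,q+\sum_a y(a)p(a)r(a)}{s+p(y)}.$$
For each player $i$ we define a zero-sum matrix game $M_i$. The maximizer chooses a row $a_i\in A_i$. The minimizer chooses a column $o$, which is $0$, $*$, or a pair $(j,b_j)$ with $j\ne i$ and $b_j\in A_j$. The entries are
$$\begin{aligned}M_i(a_i,o)={}&h_i(a_i,y_{-i},c_i)-(w_i-c_i)^+\bigl(p(a_i,y_{-i})-s\bigr)^+\\&+s^5\bigl(g_i(a_i,y_{-i})-c_i\bigr)+s^3e_i(a_i,o),\end{aligned}$$
where
$$\begin{aligned}e_i(a_i,0)&=0,\\ e_i(a_i,*)&=g_i(a_i,y_{-i})-c_i,\\ e_i(a_i,(j,b_j))&=h_i(a_i,b_j,y_{-\{i,j\}},c_i)-h_i(a_i,y_{-i},c_i).\end{aligned}$$

Thus the minimizer may increase the weight of the stage payoff, or may make an opponent tremble. When $w_i\ge c_i$, the second term makes player $i$ compare absorption with $c_i$ if its probability is below $s$, and approximately with $w_i$ if its probability is much larger than $s$.

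Map $(y,c,q)$ to the set of triples $(y',c',q')$ such that

- $y'_i$ is optimal in $M_i$, for each $i$;
- $c_i'$ is the projection of $c_i+\operatorname{val}M_i$ onto $[0,1]$, for each $i$;
- $q'$ minimizes $V$ on $B(c)$.

This correspondence has a closed graph and non-empty convex values. By Kakutani's theorem it has a fixed point $(y^s,c^s,q^s)$. Denote the corresponding vector and matrices by $w^s$ and $M_i^s$. If $c_i^s=1$, the column $0$ is non-positive. Together with the fixed point equation for $c^s_i$, this gives
$$\operatorname{val}M^s_i\le0,\qquad\text{with equality if }c_i^s>0. \tag{3}$$
Let $\alpha_i^s$ be an optimal strategy of the minimizer in $M_i^s$.

**Step 2: Taking limits.**

Let $s\to0$ along a sequence with the following properties.

- $(y^s,c^s,q^s,w^s)$ converges to some $(x,c,q,w)$.
- $p(y^s)/s^5$ converges in $[0,\infty]$.
- The supports of the $y_i^s$ and the sets $A_i^+=\{a_i:p(a_i,y^s_{-i})>s\}$ do not depend on $s$.
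- For $a_i\in A_i^+$, the vector $r(a_i,y^s_{-i})$ converges to some $R^{a_i}$.

The vector $q$ minimizes $V$ on $B(c)$. By convexity,
$$V(u)\le V(u')\quad\text{whenever }u'\in B(c)\text{ and }u\text{ lies on the segment }[q,u']. \tag{4}$$
Let $\hat c_i$ be the maximum of $c_i$ and of the numbers $R_i^{a_i}$, $a_i\in A_i^+$.

**Step 3: An upper bound on the local min-max value.**

We claim that
$$\mu_i(x)\le\hat c_i\le\max\{c_i,w_i\}. \tag{5}$$
By (3), $M^s_i(a_i,\alpha_i^s)\le0$ for all $a_i$. For $a_i\in A_i^+$, dividing by $p(a_i,y^s_{-i})>s$ gives
$$r_i(a_i,y^s_{-i})-c_i^s-(w_i^s-c_i^s)^+\le O(s^2).$$
This proves the second inequality in (5).

For the first inequality, define $\lambda^s=s^5+s^3\alpha_i^s(*)$ and
$$\hat y^s_j=y^s_j+s^3\sum_{b_j\in A_j}\alpha_i^s(j,b_j)\,(b_j-y^s_j),\qquad j\ne i.$$
Then $\lambda^s\to0$ and $\hat y^s_{-i}\to x_{-i}$. Fix $c'>\hat c_i$. We show that $\hat y^s_{-i}$ is a $(\lambda^s,c')$-threat for small $s$.

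If $a_i\notin A_i^+$, the second term of $M_i^s$ vanishes. By multilinearity,
$$\lambda^s\bigl(g_i(a_i,\hat y^s_{-i})-c_i^s\bigr)+h_i(a_i,\hat y^s_{-i},c_i^s)=M_i^s(a_i,\alpha_i^s)+O(s^6)\le O(s^6).$$
Replacing $c_i^s$ by $c'$ lowers the left-hand side by at least $s^5(c'-c_i^s)$, and so makes it negative.

If $a_i\in A_i^+$, the left-hand side of (1) at level $c'$ equals
$$p(a_i,y^s_{-i})\bigl(r_i(a_i,y^s_{-i})-c'\bigr)+O(s^3).$$
This is negative for small $s$, because $p(a_i,y^s_{-i})>s$ and $R_i^{a_i}<c'$. This proves (5).

**Step 4: A lower bound on the payoffs.**

Suppose that $c_i>0$. By (3) and the optimality of $y_i^s$, for all small $s$ and every column $o$,
$$h_i(y^s,c_i^s)+s^5\bigl(g_i(y^s)-c_i^s\bigr)+s^3e_i(y_i^s,o)\ge0. \tag{6}$$
We will use (6) only to show that various payoffs of player $i$ are at least $c_i$. When $c_i=0$, these bounds are trivial.

**Step 5: If $p(y^s)/s^5\to\infty$, then (A) holds.**

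We may assume that $r(y^s)$ converges to some $R$. Eq. (6) with $o=0$ gives $R\ge c$. The vector $w$ lies on the segment $[q,R]$, so $w\in B(c)$. By (5), $\mu(x)\le w$. If $x$ is absorbing, then $w=R=r(x)$, and (A) holds.

Suppose that $x$ is non-absorbing. For each player $j$, the entries of $M_j^s$ in a row $a_j\in\operatorname{supp}x_j$ tend to $0$. Together with (3), this gives $\operatorname{val}M_j^s\to0$.

Let $(j,b_j)$ be a unilateral exit at $x$ with $y_j^s(b_j)>0$. Since $y_j^s$ is optimal, $M_j^s(b_j,\alpha_j^s)=\operatorname{val}M_j^s$. As $w_j\ge c_j$, in the limit we obtain
$$p(b_j,x_{-j})\bigl(r_j(b_j,x_{-j})-w_j\bigr)=0,$$
and so $r_j(b_j,x_{-j})=w_j$.

By Lemma 3.4, $R$ is therefore a convex combination of vectors $R'$ with $(w,R')\in E$. By (2), the point $w'=(1-\varepsilon)w+\varepsilon R$ satisfies $V(w')<V(w)$. But $w'\in B(c)$ and $w\in[q,w']$, which contradicts (4).

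**Step 6: If $p(y^s)=O(s^5)$, then (N) holds.**

In this case $x$ is non-absorbing and $w=q$. By (5), $\mu(x)\le\hat c\le q$.

Eq. (6) gives $e_i(y_i^s,o)\ge-O(s^2)$ for every column $o$. Taking $o=*$ yields $g(x)\ge c$. Taking $o=(j,b_j)$ with $b_j\in A_j^+$, and dividing by $p(b_j,y^s_{-j})>s$, yields
$$R_i^{b_j}\ge c_i\qquad\text{for all }i\ne j\text{ and }b_j\in A_j^+. \tag{7}$$
If $\hat c=c$, then $g(x)\ge\mu(x)$, and (N) holds. We assume that the set $I^*=\{j:\hat c_j>c_j\}$ is non-empty, and derive a contradiction.

Let $w^*$ minimize $V$ on the non-empty compact set
$$F=\{u\in B(\hat c):u_j=\hat c_j\text{ for some }j\in I^*\}.$$
Choose $j\in I^*$ with $w_j^*=\hat c_j$, and choose $b_j\in A_j^+$ with $R_j^{b_j}=\hat c_j$. Write $R^*=R^{b_j}$. By (7), $R^*\in B(c)$.

The profiles $\tilde y^s=((1-s)y_j^s+sb_j,\,y^s_{-j})$ converge to $x$. Since $s\,p(b_j,y^s_{-j})>s^2$ and $p(y^s)=O(s^5)$, we have $p(\tilde y^s)>s^2$ and $r(\tilde y^s)\to R^*$. Every unilateral exit $(i,a_i)\ne(j,b_j)$ at $x$ satisfies
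$$\tilde y_i^s(a_i)\le y_i^s(a_i)\le\frac{p(y^s)}{p(a_i,y^s_{-i})}=O(s^5)=o\bigl(p(\tilde y^s)\bigr).$$
If $(j,b_j)$ is itself an exit at $x$, it pays player $j$ the amount $R_j^*=w_j^*$. Moreover, $\mu(x)\le w^*$. By Lemma 3.4 and (2), the point $w'=(1-\varepsilon)w^*+\varepsilon R^*$ satisfies
$$V(w')<V(w^*),\qquad w'\in B(c),\qquad w'_j=\hat c_j.$$

Move along the segment from $q\in B(\hat c)$ to $w'$, and let $u$ be the last point that lies in $B(\hat c)$. If $u=w'$, then $u_j=\hat c_j$. Otherwise there is a player $i$ with $u_i=\hat c_i>w_i'\ge c_i$, and then $i\in I^*$. In both cases $u\in F$. By (4), $V(u)\le V(w')<V(w^*)$, which contradicts the choice of $w^*$. ∎

## 5. Constructing the Equilibrium

In this section we prove Theorem 2.3, with $20\varepsilon$ in place of $\varepsilon$. Put $\eta=\varepsilon^2$, and fix one of the conditions (N), (A), (S) that holds.

Time is divided into rounds, indexed by $m=m_0,m_0+1,\dots$. Round $m$ has $L_m=m^{6n+1}$ stages, and we put $\ell_m=m^{6n}$. The integer $m_0$ is large enough for all the estimates below that hold for large $m$. The constants in these estimates depend only on $\Gamma$, $\varepsilon$ and the choices made in Section 5.1, and not on $m_0$.

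### 5.1 Positions and Promises

We define a set $Z$ of *positions* $z=(w,R)$, and attach to each position a *base profile* $x$.

In case (N) there is one position, with $w=R=g(x)$. In case (A) there is one position, with $w=R=r(x)$. In both cases $x$ is given by Theorem 4.2.

In case (S), $Z$ is a self-generating set. Write $E=E_0\cup E_1\cup\dots\cup E_n$, where the pairs in $E_0$ arise from exits with $|J|\ge2$, and the pairs in $E_j$ arise from exits controlled by $j$. Each of these sets has a finite subset that is $\varepsilon$-dense in its closure, and $R_j=w_j$ on the closure of $E_j$ for $j\in I$. We can therefore attach to each $z\in Z$ a non-absorbing $x$ and an exit $(J,b_J)$ at $x$, *taken from a finite list*, such that
$$\mu(x)\le w+\varepsilon,\qquad\|r(b_J,x_{-J})-R\|_\infty\le\varepsilon,\qquad R_j=w_j\ \text{ if }J=\{j\}. \tag{8}$$
We speak of a controller only in case (S), and only when the exit is unilateral.

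**The main profile.** In round $m$ at position $z$ we use a *main profile* $y$. In cases (N) and (A), $y=x$. In case (S), $y_j=(1-\theta)x_j+\theta b_j$ for $j\in J$, and $y_j=x_j$ for $j\notin J$. By the minimality of the exit,
$$p(y)=\theta^{|J|}p(b_J,x_{-J}),\qquad r(y)=r(b_J,x_{-J}).$$
We choose $\theta$ so that $(1-p(y))^{\ell_m}=1-\varepsilon$. Since the list of exits is finite, this is possible for large $m$, and
$$\varepsilon\le\ell_m\,p(y)\le2\varepsilon,\qquad\theta=O(m^{-6}). \tag{9}$$

**The promise.** The *promise* after $d$ stages of $y$ is $u(d)=w$ in cases (N) and (A). In case (S) it is
$$u(d)=R+(1-p(y))^{\ell_m-d}(w-R),\qquad0\le d\le\ell_m.$$
In all cases $u(0)=v(z)$, and $u(d)$ lies on the segment $[v(z),w]$, which is contained in $K=\operatorname{conv}v(Z)$. Also
$$u(d)-u(d-1)=p(y)\bigl(u(d)-R\bigr). \tag{10}$$
Put $\bar c_i=\mu_i(x)+\varepsilon$. Since $\mu(x)\le w+\varepsilon$ and $\|u(d)-w\|_\infty\le\varepsilon$,
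$$\bar c_i\le u_i(d)+3\varepsilon. \tag{11}$$

**The threats.** By Lemma 3.2(a) and continuity, each base profile $x$ has a neighborhood such that, for every $y'$ in it, every player $i$ and every action $a_i$:

- **(O1)** If $p(a_i,x_{-i})>0$, then $h_i(a_i,y'_{-i},\bar c_i)\le0$.
- **(O2)** If $p(a_i,x_{-i})=0$, then $p(a_i,y'_{-i})\le\eta$, and $p(a_i,a_k,y'_{-\{i,k\}})\le\eta$ for all $k\ne i$ and $a_k\in\operatorname{supp}x_k$.
- **(O3)** If $x$ is absorbing, then so is $y'$, and $\|r(y')-r(x)\|_\infty\le\varepsilon$.

For large $m$, the main profile lies in this neighborhood. There are finitely many base profiles. Hence, by Lemma 3.2(b), there is $\kappa\in(0,\varepsilon/8]$ with the following property. For every base profile $x$, every player $k$ and every $\lambda\in(0,\kappa]$, there is a $(\lambda,\bar c_k)$-threat $y^\lambda_{-k}$ against $k$ such that $(x_k,y^\lambda_{-k})$ lies in the neighborhood of $x$.

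### 5.2 The Strategy Profile

The profile $\sigma$ keeps track of a promise in $K$, whose initial value is arbitrary. Until absorption, round $m$ is played as follows.

**The lottery.** The first signal of the round selects a position $z$. The lottery has finite support, and the expectation of $v(z)$ equals the current promise. The promise then becomes $v(z)=u(0)$.

**The main phase.** The players play the main profile $y$. After $d$ stages the promise is $u(d)$. The phase lasts at most $\ell_m$ stages in cases (A) and (S), and at most $L_m$ stages in case (N). It ends as soon as some player fails a test.

Let $a^d$ be the action profile in the $d$-th stage of the phase, and put
$$D_i^d=h_i\bigl(a_i^d,y_{-i},u_i(d)+3\varepsilon\bigr)+u_i(d)-u_i(d-1).$$
The tests are the following.

- **(T1)** In case (S), player $i$ fails after stage $d$ if $D_i^{d_0}+\dots+D_i^d>m^{-2}$ for some $d_0\le d$.
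- **(T2)** In cases (A) and (S), if $\ell_m$ stages are completed and nobody has failed (T1), player $i$ fails if $\sum_{d=1}^{\ell_m}p(a_i^d,y_{-i})<\varepsilon/2$.
- **(T3)** In case (N), player $i$ fails after stage $d$ if $\sum_{d'\le d}\bigl(g_i(a_i^{d'},x_{-i})-g_i(x)\bigr)>\ell_m$.

If some players fail, the one with the smallest index is *accused*, except that the controller is accused only when nobody else fails. From the end of the main phase until the next lottery, the promise does not change.

**The threat phase.** This phase takes place if some player $k$ is accused. Set $\lambda_1=\kappa m^{-2}$, and set a counter to $0$. In the $d$-th stage of the phase the players play $y^d=(x_k,y^{\lambda_d}_{-k})$. If $a$ is realized, then
$$\lambda_{d+1}=\lambda_d\Bigl(1+\kappa\bigl(g_k(a_k,y^d_{-k})-\bar c_k\bigr)\Bigr),$$
and the counter increases by
$$p(a_k,y^d_{-k})+\sum_{j\ne k}p(a_k,a_j,y^d_{-\{k,j\}}).$$
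The phase ends when the counter is at least $\eta$, or when the round ends.

**The rest phase.** In the remaining stages of the round, if any, the players play $x$.

At each stage only finitely many positions and promises can occur, so $\sigma$ is measurable.

Statistical tests of this kind are classical in absorbing games (Vrieze and Thuijsman, 1989; Solan, 1999), and (T1) is close to a test of Cardozo (2026a, Lemma 2). Adapting $\lambda$ to the realized payoffs is the idea of Blackwell and Ferguson (1968) and Mertens and Neyman (1981). An exponential rule for doing so appears in Cardozo (2026a, Lemma 1).

### 5.3 Properties of the Phases

**Lemma 5.1.** *There is a constant $C$ such that the following hold for all large $m$.*

*(a) Whatever actions are played, the sum of $D_i^d$ over any consecutive stages of a main phase is at most $2m^{-2}$, and the controller never fails (T1).*

*(b) If player $i$ is not the controller and follows $\sigma_i$ from the beginning of round $m$, then he fails a test in this round with probability at most $Cm^{-2}$, whatever the other players do.*

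**Proof.** (a) If $p(a_i^d,x_{-i})>0$, the first term of $D_i^d$ is non-positive by (O1) and (11). Otherwise this term is at most $p(a_i^d,y_{-i})$, which is $0$ when $y_{-i}=x_{-i}$ and is at most $n\theta$ in case (S).

In cases (N) and (A), and for the controller in case (S), we have $y_{-i}=x_{-i}$ and $u_i(d)$ is constant. Hence $D_i^d\le0$. In the remaining situations, (9) and (10) give
$$D_i^d\le n\theta+p(y)\le(n+1)\theta\le m^{-2}.$$
A sum that ends before the last stage of the phase is at most $m^{-2}$, since otherwise the phase would have ended. Part (a) follows.

(b) Draw the actions of player $i$ for the whole phase in advance, independently from $y_i$. His tests depend only on these draws. Put $\xi^d=p(a_i^d,y_{-i})$, which has mean $p(y)$.

In case (S), since $i$ is not the controller, every $a_i\in\operatorname{supp}y_i$ satisfies $p(a_i,x_{-i})=0$. Hence $\xi^d\le n\theta$. By (8) and (10),
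$$\mathbb E D_i^d=p(y)\bigl(r_i(y)-R_i-3\varepsilon\bigr)\le0,\qquad\operatorname{Var}D_i^d\le4\,\mathbb E(\xi^d)^2\le4n\theta\,p(y).$$
If player $i$ fails (T1), some partial sum of the centered variables exceeds $m^{-2}/2$ in absolute value. By Kolmogorov's inequality and (9), the probability of this event is at most $16n\theta m^4\ell_mp(y)=O(m^{-2})$.

In cases (A) and (S), the sum in (T2) has mean $\ell_mp(y)\ge\varepsilon$. Its variance is at most $\xi_{\max}\ell_mp(y)$, where $\xi_{\max}=1$ in case (A) and $\xi_{\max}=n\theta$ in case (S). By Chebyshev's inequality, player $i$ fails (T2) with probability at most $4\xi_{\max}/(\ell_mp(y))=O(m^{-2})$.

In case (N), by Kolmogorov's inequality, he fails (T3) with probability at most $L_m/\ell_m^2\le m^{-2}$. ∎

**Lemma 5.2.** *Let $m$ be large, and consider a threat phase against player $k$ in round $m$. Whatever actions $a^d$ are played, the following hold.*

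*(a) In each stage of the phase, $0<\lambda_d\le3\eta\kappa$. In particular, $y^d$ is well defined.*

*(b) The sum of $h_k(a_k^d,y^d_{-k},\bar c_k)$ over consecutive stages of the phase is at most $\varepsilon$. It is at most $m^{-2}$ if it starts at $d=1$.*

*(c) The sum of $g_k(a_k^d,y^d_{-k})-\bar c_k$ over the whole phase is at most $\varepsilon L_m-2\ell_m$.*

**Proof.** Write $h^d$ and $\delta^d$ for the summands in (b) and (c). We have $|\delta^d|\le2$ and $|h^d|\le2p(a_k^d,y^d_{-k})$. Hence $\lambda_{d+1}/\lambda_d\in[\frac12,\frac32]$. By (1),
$$h^d\le-\lambda_d\delta^d=\frac{\lambda_d-\lambda_{d+1}}{\kappa}. \tag{12}$$
If the phase has a stage $d+1$, the counter is below $\eta$ after stage $d$, so $h^1+\dots+h^d\ge-2\eta$. Summing (12) gives $\lambda_{d+1}/\kappa\le m^{-2}+2\eta\le3\eta$. This proves (a) by induction.

By (12), a sum of the $h^d$ that starts at $d_0$ is at most $\lambda_{d_0}/\kappa$. Since $3\eta\le\varepsilon$, this proves (b).

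The last value of $\lambda$ is at most $\frac92\eta\kappa\le\kappa$, so $\sum_d\log(1+\kappa\delta^d)\le2\log m$. Since $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$,
$$\sum_d\delta^d\le4\kappa L_m+\frac{2\log m}{\kappa}\le\varepsilon L_m-2\ell_m$$
for large $m$. ∎

### 5.4 Proof of Theorem 2.3

Subgames that start after absorption are trivial. Fix a non-absorbed history $H$. We may assume that $H$ includes the current signal, since the other case follows by averaging over the outcomes of the lottery. Let $m_1$ be the current round and $u^H$ the current promise. All probabilities below refer to the subgame that starts at $H$.

We take $m_0$ so large that $(3+nC)\sum_{m\ge m_0}m^{-2}\le\varepsilon/2$. Denote by $y^t$ the mixed action profile that $\sigma$ prescribes in stage $t$, and by $a^t$ the realized action profile. A stage is *live* if the game was not absorbed before it.

In Steps 1–4, player $i$ uses an arbitrary strategy $\tau_i$ and the other players follow $\sigma_{-i}$. Since the game is absorbed at most once,
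$$\mathbb E\sum_{t\text{ live}}p(a_i^t,y^t_{-i})\le1. \tag{13}$$

**Step 1: There are few irregular rounds.**

Call a round $m\ge m_1$ *irregular* if its first stage is live and at least one of the following holds.

- **(I1)** $m=m_1$.
- **(I2)** A player other than $i$ and other than the controller fails a test.
- **(I3)** Test (T2) is carried out, and player $i$ passes it.
- **(I4)** In a threat phase against player $i$, the counter reaches $\eta$.
- **(I5)** The game is absorbed in the round.

All other rounds are *regular*. We count the irregular rounds $m>m_1$.

By Lemma 5.1(b), the expected number of rounds of kind (I2) is at most $1$. By (13), the expected number of rounds of kind (I3) is at most $2/\varepsilon$. In a threat phase against $i$, given the past and $a_i^t$, the expected increase of the counter is $n\,p(a_i^t,y^t_{-i})$. By (13), the expected number of rounds of kind (I4) is therefore at most $n/\eta$. There is at most one round of kind (I5). Thus the expected number of irregular rounds is at most
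$$\beta=3+\frac2\varepsilon+\frac n\eta,$$
regardless of $\tau_i$ and $H$.

Suppose that a player $k\ne i$ is accused in a round $m>m_1$. If $k$ is not the controller, (I2) holds. If $k$ is the controller, then by Lemma 5.1(a) he failed (T2) and nobody else did, so (I3) holds. Consequently,
$$\mathbb E\bigl[\text{number of threat phases against players other than }i\bigr]\le2+\frac2\varepsilon\le\frac3\varepsilon. \tag{14}$$

**Step 2: An upper estimate of the deviator's payoff.**

In a live stage $t$, let $U^t$ be the promise to player $i$ plus $3\varepsilon$. In the first stage of a round, the promise is taken after the lottery. After absorption by $a$, let $U^t=r_i(a)$. Let $U_m$ be the value of $U^t$ in the first stage of round $m$, and set $U_{m_1}=u_i^H+3\varepsilon$.

The lotteries preserve the expected promise. Hence, given the past and $a_i^t$, the expected increment $U^{t+1}-U^t$ in a live stage is $D_i^d$ in a main phase, and is $h_i(a_i^t,y^t_{-i},U^t)$ in the other phases. By (11), $U^t\ge\bar c_i$. We bound the sum of these expected increments over each phase of round $m$.

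- *Main phase.* The sum is at most $2m^{-2}$, by Lemma 5.1(a).
- *Rest phase.* Each term is non-positive. Indeed, either (O1) applies or $p(a_i^t,x_{-i})=0$.
- *Threat phase against $i$.* By Lemma 5.2(b), the sum is at most $m^{-2}$ if $m>m_1$, and at most $\varepsilon$ if $m=m_1$.
- *Threat phase against $k\ne i$.* If $p(a_i^t,x_{-i})>0$, the term is non-positive by (O1). Otherwise it is at most $p(a_i^t,y^t_{-i})$, which is the conditional expectation of $p(a_i^t,a_k^t,y^t_{-\{i,k\}})$. In such a stage the latter quantity is at most $\eta$ by (O2), and it is added to the counter. These quantities therefore sum to at most $2\eta$ over the phase.

Let $\mathcal F_m$ be the information at the start of round $m$, after the lottery, with $\mathcal F_{m_1}$ given by $H$. We obtain $\mathbb E[U_{m+1}\mid\mathcal F_m]\le U_m+G_m$, where
$$G_m=3m^{-2}+\varepsilon\mathbf 1_{\{m=m_1\}}+2\eta\,\mathbb P\bigl(\text{round }m\text{ has a threat phase against some }k\ne i\mid\mathcal F_m\bigr).$$
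By (14), $\sum_m\mathbb EG_m\le\varepsilon+\varepsilon+6\varepsilon=8\varepsilon$. Hence $U_m-\sum_{m'<m}G_{m'}$ is a supermartingale that is bounded in $L^1$. It follows that $U_m$ converges almost surely to some $U_\infty$, and that
$$\mathbb EU_m\le u_i^H+11\varepsilon\quad\text{for all }m,\qquad\mathbb EU_\infty\le u_i^H+11\varepsilon. \tag{15}$$

**Step 3: The stage payoffs in regular rounds.**

Put $\varphi^t=g_i(a_i^t,y^t_{-i})$ in live stages, and let $\varphi^t$ be the absorbing payoff of player $i$ in later stages. We claim that in every regular round $m$,
$$\sum_{t\text{ in round }m}\varphi^t\le L_m(U_m+\varepsilon). \tag{16}$$
This is clear if the game was absorbed before the round. Otherwise all stages of the round are live.

In cases (A) and (S), since (I2) and (I3) do not hold, player $i$ fails a test and is accused. Since (I4) does not hold, the threat phase lasts until the end of the round. The main phase contributes at most $\ell_m$ to the sum, so (16) follows from Lemma 5.2(c) and (11).

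In case (N), the sum of $\varphi^t-g_i(x)$ over the main phase is at most $\ell_m+1$, by (T3). Moreover, $g_i(x)\le U_m$. Either the main phase covers the whole round, or player $i$ is accused and the threat phase covers the rest of it. Again (16) follows from Lemma 5.2(c) and (11).

**Step 4: The payoff from a deviation.**

The differences between the payoffs of player $i$ and the $\varphi^t$ form a bounded martingale difference sequence. They have mean zero, and their averages tend to $0$ almost surely.

Let $\bar m$ be the round that contains the $T$-th stage of the subgame. Each irregular round up to $\bar m$, and round $\bar m$ itself, contributes at most $L_{\bar m}$ to the total payoff. By (15), (16) and Step 1,
$$\gamma_i^T(\tau_i,\sigma_{-i}\mid H)\le u_i^H+12\varepsilon+(\beta+1)\frac{L_{\bar m}}{T}. \tag{17}$$
Since $L_m$ grows polynomially, $L_{\bar m}/T\to0$ as $T\to\infty$. This ratio depends only on $T$ and on the length of $H$.

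Almost surely there are finitely many irregular rounds. Hence (16) also gives $\limsup_T\bar f_i^{\,T}\le U_\infty+\varepsilon$ almost surely, and by (15),
$$\mathbb E\bigl[\limsup\nolimits_T\bar f_i^{\,T}\bigr]\le u_i^H+12\varepsilon. \tag{18}$$

**Step 5: The payoff under $\sigma$.**

Now all players follow $\sigma$. We first count the threat phases.

In case (N), by Lemma 5.1(b), their expected number is at most $2$. In case (S), $\ell_m$ stages of the main profile lead to absorption with probability $\varepsilon$, and (T1) interrupts them with probability at most $nCm^{-2}\le\varepsilon/2$. So each round $m>m_1$ that is reached leads to absorption with probability at least $\varepsilon/2$. The same holds in case (A), because $p(x)>0$ and $\ell_m$ is large. Thus in cases (A) and (S) the game is absorbed almost surely, and the expected number of rounds up to absorption is at most $1+2/\varepsilon$. In all cases, the expected number of threat phases is at most $3/\varepsilon$.

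Let $W^t$ be the promise to player $i$ in live stages, and his absorbing payoff in later stages. We bound the absolute value of the conditional expectation of $W^{t+1}-W^t$ in a live stage.

- In a main phase in case (S), it equals $p(y^t)\,|r_i(y^t)-R_i|\le\varepsilon p(y^t)$, by (8) and (10).
- In every phase in case (A), it is at most $\varepsilon p(y^t)$, by (O3).
- In a main phase in case (N), and in a rest phase in cases (N) and (S), it is $0$.
- In a threat phase against $k$ in cases (N) and (S), it is at most $p(y^t)$, which is the conditional expectation of $p(a_k^t,y^t_{-k})$. The latter quantity is at most $\eta$ by (O2), and it is added to the counter. These quantities therefore sum to at most $2\eta$ over the phase.

Since $\mathbb E\sum_{t\text{ live}}p(y^t)\le1$, we get for every $t$
$$|\mathbb EW^t-u_i^H|\le\varepsilon+2\eta\cdot\frac3\varepsilon=7\varepsilon.$$

If the game is absorbed, both $\bar f_i^{\,T}$ and $W^t$ converge to the absorbing payoff. The complementary event has positive probability only in case (N). On this event, almost surely there are finitely many threat phases, so that $y^t=x$ eventually and $\bar f_i^{\,T}\to g_i(x)=W^t$. This proves (E1), and by bounded convergence
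$$\gamma_i(\sigma\mid H)\ge u_i^H-7\varepsilon.$$
Together with (17) and (18), this gives (E2) and (E3) with $20\varepsilon$ in place of $\varepsilon$, where $T_0$ depends only on the length of $H$. ∎

## 6. Acyclic Stochastic Games

**Proof of Corollary 2.4.** Normalize the payoffs to $[0,1]$, and number the states $1,\dots,S$ so that the number never decreases. We show by backward induction that the game starting at $s$ has a profile $\sigma^s$ that satisfies (E1)–(E3) with error $2(S-s+1)\varepsilon$. Since $\varepsilon$ is arbitrary, this suffices.

Suppose that $\sigma^{s'}$ is given for every $s'>s$, with error at most $\varepsilon'=2(S-s)\varepsilon$. Let $\gamma^{s'}$ be its limit payoff at the initial history, and let $T_1$ be a threshold in (E2) that works for all these initial histories.

Define an absorbing game as follows. Let $g(a)$ be the stage payoff in $s$, and let $p(a)$ be the probability of leaving $s$. Let $r(a)$ be the conditional expectation of $\gamma^{s'}$ given that the play leaves $s$ under $a$, with $r(a)=0$ if $p(a)=0$. Apply Theorem 2.3 to this game. The profile $\sigma^s$ follows the resulting equilibrium while the state is $s$, and starts $\sigma^{s'}$ afresh upon a move to $s'$.

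Histories that have left $s$ are covered by the induction hypothesis. Consider a history that has not. Condition (E1) holds, with the same expected limit as in the absorbing game.

After a move to $s'$, a deviator $i$ obtains in expectation at most $N(\gamma_i^{s'}+\varepsilon')+T_1$ in the next $N$ stages, for every $N$. The expected limit superior of his average payoff is at most $\gamma_i^{s'}+\varepsilon'$. His behavior in state $s$ is a strategy in the absorbing game. Therefore his $T$-stage payoff exceeds the corresponding payoff in the absorbing game by at most $\varepsilon'+T_1/T$, and his expected limit superior exceeds it by at most $\varepsilon'$. Conditions (E2) and (E3) follow with error $\varepsilon'+2\varepsilon$. ∎

## 7. Discussion

The public signal cannot be removed from Theorem 2.3. In a quitting game, a profile that ignores the signal and satisfies (E1) and (E3) is a subgame-perfect $\varepsilon$-equilibrium for the undiscounted payoff. The five-player game of Cardozo (2026b) has no such profile when $\varepsilon$ is small. Our construction nevertheless uses the signal sparingly: only in case (S), and only in the first stage of each round. These stages have density zero.

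The proof rests on two techniques. The first is the use of local threats, which are stopped by a counter before they can have much effect on the incentives of the other players. The second is the convex potential of Lemma 4.3. It turns the absence of a self-generating set into a continuous object, to which a fixed point theorem can be applied even though $\mu$ is discontinuous.

We do not know whether Corollary 2.4 holds for all finite stochastic games. When the play can return to a state, leaving that state no longer brings it closer to termination, and the level to which a player can credibly be held depends on the promises made in the other states. We also leave open whether $T_0$ can be chosen independently of the subgame.
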